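# Optimal Variance Reduction for Stochastic Matrix Factorization without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced algorithms for stochastic matrix factorization (SMF) assume that the coding problem of each sample is strongly convex. This fails for overcomplete dictionary learning and for several robust formulations. We remove the assumption and determine the resulting complexity. With $n$ samples, our algorithm reaches an expected squared KKT residual $\epsilon$ after solving $O(n+\sqrt n/\epsilon)$ proximal coding problems. If only gradients are available, it needs $O(n+n^{3/4}/\epsilon)$ of them. We prove that both bounds are optimal, up to absolute constants and for all small $\epsilon$, over smooth finite sums with one convex latent variable per sample. If stationarity must instead be certified by exactly optimal codes, then $\Omega(n/\epsilon)$ calls are necessary. The algorithm defines its codes by proximal steps along the binary expansion of the iteration counter, so that any code can be recomputed from logarithmically many past dictionaries.

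## 1 Introduction

Matrix factorization represents data $y_1,\dots,y_n\in\mathbb R^d$ as $y_i\approx Wh_i$, with a shared dictionary $W\in\mathbb R^{d\times k}$ and one code $h_i$ per sample. When $n$ is large, recomputing every code after each change of $W$ is expensive. Stochastic algorithms [2, 3, 4] therefore code only a few samples per update.

Zhao, Haskell and Feng [1] asked how many samples and operations such an algorithm needs. They eliminated the codes by exact minimization and applied variance reduction to the remaining finite sum. This gives a squared gradient mapping $\epsilon$ after $O(n^{2/3}/\epsilon)$ sample accesses. Their analysis requires every coding problem to be strongly convex, and their operation count charges it only a constant number of gradient steps. Without strong convexity, the optimal codes can jump as $W$ moves, and the eliminated loss need not be differentiable. The usual variance bound is then false. To our knowledge, the best available bound proportional to $1/\epsilon$ in this case is the batch bound $O(n/\epsilon)$.

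**Main Contributions.** Let $L$ be the joint smoothness constant in the dictionary and one code, and let $\Delta$ bound the initial objective gap. We assume only that the coding problems are convex. When $L\Delta/\epsilon$ exceeds a constant multiple of $\sqrt n$, we prove the following complexities.

| Requirement | Access to a sample | Optimal number of calls |
|---|---|---|
| Squared KKT residual $\le\epsilon$ | proximal coding and gradients | $\Theta(n^{1/2}L\Delta/\epsilon)$ |
| Squared KKT residual $\le\epsilon$ | gradients only | $\Theta(n^{3/4}L\Delta/\epsilon)$ |
| The same, with exactly optimal codes | proximal coding and gradients | $\Theta(nL\Delta/\epsilon)$ |

The first row equals the optimal rate for smooth finite sums. The second row counts all the work inside the coding problems, and gives $O((n+n^{3/4}L\Delta/\epsilon)dk)$ arithmetic operations for SMF. The third row shows that variance reduction gives no worst-case gain under the criterion of [1] once strong convexity is dropped. We also determine the whole tradeoff between the first and third rows. A variant of the algorithm stores no codes and applies to streaming data.

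The upper bounds apply to the SMF formulations themselves. The lower bounds hold for all randomized algorithms on the black-box class (A1)–(A3) below, in unrestricted dimension. They do not exclude faster methods that exploit a particular least-squares formula.

**Related works.** For smooth finite sums, recursive gradient estimators achieve $O(n+\sqrt n/\epsilon)$ [5, 6, 7]. Peng, Tang and Jia [8] proved this optimal under individual smoothness. The versions for difference-of-convex programs [9] and EM [10] retain a Lipschitz condition on the sampled gradients or statistics. Methods that allow a nonsmooth concave part give $\widetilde O(n/\epsilon)$ or $O(\epsilon^{-2})$ for related criticality measures [11].

Two direct approaches to our problem fall short. Adding a Tikhonov term of weight $\sqrt\epsilon$ and applying [6] gives $O(n+\sqrt n/\epsilon^{3/2})$ for bounded codes. Alternatively, one can keep all codes as variables, as in PAM [12], PALM [13] and SPRING [14]. In the scaling that measures the average coding residual, the mean-square smoothness constant is then of order $\sqrt nL$, which cancels the gain from variance reduction.

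Our gradient estimator uses nested reference points, as in [15] and the tree estimator of [16]. The quantity $A_t$ below is a discrete action, familiar from minimizing movements [17]. Our new step is to define the codes themselves on the tree and to bound their movement at every level by the objective decrease.

The hard instance combines gated chains [18] with Nesterov's convex chain [19], flattened as in [20]. As in [8], each stage requires visiting a constant fraction of the samples. The exponent $3/4$ also occurs for nearly convex sums [21] and minimax sums [22]. There it multiplies the square root of a condition number, and a $\sqrt n$ bound also holds. Here no $\sqrt n$ gradient bound is possible.

**Notations.** Norms are Euclidean or Frobenius, and $\|W\|_2$ is the spectral norm. We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The indicator of a convex set $\mathcal X$ is $\delta_{\mathcal X}$, and $\Pi_{\mathcal X}$ is the projection onto it. From Section 2 on, $O$, $\Omega$ and $\Theta$ hide only absolute constants. Labels starting with "S" refer to the supplement.

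## 2 Problem Formulation

We consider

$$
\min_{W,Z}\ F(W,Z)=\psi(W)+\frac1n\sum_{i=1}^n\ell_i(W,z_i),\qquad \ell_i(W,z)=q_i(W,z)+\chi(z), \tag{1}
$$

where $Z=(z_1,\dots,z_n)$. The regularizers $\psi$ and $\chi$ include any constraints, and have domains $\mathcal C$ and $\mathcal Z$. In the SMF framework of [1], a code $z=(h,r)$ consists of a coefficient vector and an outlier vector, and

$$
q_i(W,z)=\tfrac12\|y_i-Wh-r\|^2,\qquad \chi(z)=\varphi(h)+\phi(r)+\delta_{\mathcal H\times\mathcal R}(z). \tag{2}
$$

The following instances are not strongly convex in $z$.

- **(P1)** *Dictionary learning* [2]. Here $\mathcal R=\{0\}$ and $\varphi$ is a multiple of $\|\cdot\|_1$. Strong convexity fails whenever $W$ has a nontrivial kernel, hence always if $k>d$.
- **(P2)** *Unregularized NMF.* The columns of $W$ lie in the probability simplex, $\mathcal H=\mathbb R^k_+$, $\mathcal R=\{0\}$ and $\varphi=0$. Strong convexity fails in the same way.
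- **(P3)** *Max-norm decomposition* [3] and *robust NMF* [4]. Here $\varphi=0$ and $\phi$ is a multiple of $\|\cdot\|_1$. For every $W$, the coding objective is piecewise linear along each direction $(u,-Wu)$.

The eliminated loss can indeed have kinks. In (P1), take $d=1$, $k=2$, $y=1$ and $\varphi=\frac14\|\cdot\|_1$. If $M=\max(|w_1|,|w_2|)>1/4$, the minimum over $h$ equals $1/(4M)-1/(32M^2)$. This is not differentiable where $w_1=w_2$.

We count two kinds of calls, both with $W\in\mathcal C$.

- A **gradient call** $(i,W,z)$, with $z\in\mathcal Z$, returns $q_i(W,z)$ and $\nabla q_i(W,z)$.
- A **coding call** $(i,W,a,w)$, with any anchor $a$ and any weight $w\ge0$, returns the minimizer of $\ell_i(W,\cdot)+w\|\cdot-a\|^2$ nearest to $a$, if there is one.

The proximal operators of $\psi$ and $\chi$ are known to the algorithm. For (P1), a coding call is an elastic-net problem.

## 3 Algorithm

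**Assumptions.**

- **(A1)** $\psi$ and $\chi$ are proper, closed and convex.
- **(A2)** Each $q_i$ is continuously differentiable, and $\nabla q_i$ is $L$-Lipschitz on $\mathcal C\times\mathcal Z$. For $W\in\mathcal C$, the function $q_i(W,\cdot)$ is convex on $\mathcal Z$.
- **(A3)** We are given $W^0\in\mathcal C$ and $z^0\in\mathcal Z$ with $F(W^0,Z^0)-\inf F\le\Delta$, where $Z^0=(z^0,\dots,z^0)$.

*Remark 1.* For (2) on bounded domains, (A2) holds with $L=\sup\,(1+\|W\|_2^2+\|h\|^2+\|y_i-Wh-r\|)$. As in [1], we take $\mathcal C$ to be compact. The set $\mathcal Z$ may be unbounded, provided that the coding problems have uniformly bounded minimizers. This holds if $\chi$ is coercive, and it holds in (P2) because $\|h\|_1=\|Wh\|_1$. Lemma S-1 then lets us truncate $\mathcal Z$ at the cost of a factor 25 in $\epsilon$. Thus our upper bounds cover the framework of [1] with its strong convexity assumption deleted.

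**Algorithm Description.** The parameters are an even horizon $T$, a number $\kappa\ge1$, and integers $0\le J\le H$. The main case is $\kappa=1$; larger values produce more accurate codes. Put $\eta=1/(2L)$, $\lambda=L/\kappa$ and $m=2^J$, and define

$$
\omega_0=1,\qquad \omega_j=\frac1{(1+|J-j|)^2}\ \ (j\ge1),\qquad c_j=\lambda\sum_{l=j}^H\omega_l,\qquad b_j=\Big\lceil \frac{2\kappa4^j}{\omega_j}\Big\rceil. \tag{3}
$$

Note that $\sum_{j<J}\omega_j\le2$ and $\sum_{j\le H}\omega_j\le4$, so $c_j\le4\lambda$.

The *level* $j(t)$ of a time $t\ge1$ is the largest $j\le H$ such that $2^j$ divides $t$. Its *parent* is $p(t)=t-2^{j(t)}$, and its *ancestors* are $t,p(t),p(p(t)),\dots,0$. We define codes for all samples and times by

$$
z_i^0=z^0,\qquad z_i^t=\mathsf C_{j(t)}\big(i,W^t,z_i^{p(t)}\big), \tag{4}
$$

using deterministic coding maps $\mathsf C_j$ specified below. Most of these codes are never computed. When one is needed, we *replay* (4) along the ancestors of $t$.

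Write $G(W,Z)=\frac1n\sum_i\nabla_Wq_i(W,z_i)$.

> **Algorithm 1. SMF via Dyadic Replay**
>
> 1. Draw $\tau$ uniformly from $\{1,3,\dots,T-1\}$.
> 2. For $t=0,\dots,T-1$, perform steps 3–5.
> 3. If $m$ divides $t$, compute every $z_i^t$ and set $V_t=G(W^t,Z^t)$. We call this a *refresh*.
> 4. Otherwise, draw a multiset $\mathcal B_t$ of $b_{j(t)}$ independent uniform indices, replay their codes, and set
> $$V_t=V_{p(t)}+\frac1{b_{j(t)}}\sum_{i\in\mathcal B_t}\Big[\nabla_Wq_i(W^t,z_i^t)-\nabla_Wq_i\big(W^{p(t)},z_i^{p(t)}\big)\Big].$$
> 5. Set $W^{t+1}=\operatorname{prox}_{\eta\psi}(W^t-\eta V_t)$.
> 6. Output $W^\tau$.

There are two storage options.

- **Option I.** Take $H=J$ and store the codes of the latest refresh. A refresh applies at most one coding map per sample. A replay in step 4 applies at most $J-j(t)$ maps, of distinct levels.
- **Option II.** Take $H=\max(J,\lceil\log_2T\rceil)$ and store no codes. A replay starts at $z^0$ and applies one map for each nonzero binary digit of $t$.

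**Learning coefficient and outlier vectors.** The *exact* coding maps are

$$
\mathsf C_j(i,W,a)=\arg\min_z\ \ell_i(W,z)+2^{-j}c_j\|z-a\|^2. \tag{5}
$$

A step that spans $2^j$ iterations thus has a proportionally weaker proximal term. The analysis needs less than (5). Call the maps *admissible* if, for all $i$, $W\in\mathcal C$ and $a\in\mathcal Z$, the point $z=\mathsf C_j(i,W,a)$ satisfies the following. For $j=0$,

$$
\ell_i(W,z)+c_0\|z-a\|^2\le\ell_i(W,a),\qquad \operatorname{dist}(0,\partial_z\ell_i(W,z))\le8\lambda\|z-a\|. \tag{6}
$$

For $j\ge1$ and every $u\in\mathcal Z$,

$$
\ell_i(W,z)+2^{-j}c_j\|z-a\|^2\le\ell_i(W,u)+2^{-j}\big(c_j+\tfrac\lambda2\omega_{j-1}\big)\|u-a\|^2. \tag{7}
$$

The exact maps are admissible. The function inequalities follow from minimality, and at level zero we have $2c_0(a-z)\in\partial_z\ell_i(W,z)$.

*Remark 2.* Every ancestor of $t+1$, other than $t+1$ itself, is an ancestor of $t$. It therefore suffices to keep $(W^s,V_s)$ for the current ancestors $s$. For SMF, Option II uses $O(dk\log T)$ memory, independently of $n$.

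## 4 Convergence Analysis

Assumptions (A1)–(A3) hold throughout. Complete proofs not given here are in the supplement.

### 4.1 Key Lemmas and Main Results

**Definitions.** Let $E_t=V_t-G(W^t,Z^t)$, and put

$$
X_t=\|W^{t+1}-W^t\|^2,\qquad A_t=\frac1{n2^{j(t)}}\sum_{i=1}^n\big\|z_i^t-z_i^{p(t)}\big\|^2,\qquad P=L\sum_{t=0}^{T-1}X_t+\frac\lambda2\sum_{t=1}^{T-1}\omega_{j(t)}A_t.
$$

To cover streaming data later, we allow refreshes with error $\mathbb E\|E_t\|^2\le\sigma_0^2$. In Algorithm 1 as written, $\sigma_0=0$.

The first lemma takes the place of Lipschitz continuity of the optimal codes.

**Lemma 1 (Movement of the codes).** *For admissible maps and any sequence of dictionaries in $\mathcal C$, the codes (4) satisfy*

$$
\frac\lambda2\sum_{t=1}^{T-1}\omega_{j(t)}A_t\le\sum_{t=1}^{T-1}\big[F(W^t,Z^{t-1})-F(W^t,Z^t)\big].
$$

**Lemma 2 (Variance bound).** *In Algorithm 1, $\sum_{t=0}^{T-1}\mathbb E\|E_t\|^2\le L\,\mathbb EP+T\sigma_0^2$.*

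**Measuring convergence rate.** Let $\Gamma(W,Z)=\eta^{-1}\big(W-\operatorname{prox}_{\eta\psi}(W-\eta G(W,Z))\big)$, and define

$$
R_\kappa(W,Z)=\|\Gamma(W,Z)\|^2+\frac\kappa n\sum_{i=1}^n\operatorname{dist}\big(0,\partial_z\ell_i(W,z_i)\big)^2,\qquad R_\kappa(W)=\inf_ZR_\kappa(W,Z).
$$

The quantity $R_\kappa(W,Z)$ vanishes exactly at the stationary points of (1). We call $R_1$ the *squared KKT residual*.

Let $R_\infty(W)$ be the infimum of $\|\Gamma(W,Z)\|^2$ over exactly optimal codes. Under strong convexity, this is the squared gradient mapping of the eliminated objective, which is the measure used in [1]. Clearly $R_\kappa\le R_\infty$.

**Theorem 1.** *With admissible coding maps, Algorithm 1 satisfies*

$$
\mathbb E\,R_\kappa(W^\tau,Z^\tau)\le\frac{520L\Delta}{T}+264\sigma_0^2.
$$

**Theorem 2 (Inexact Analysis).** *For $\kappa=1$, there are admissible maps that use only gradient calls and the proximal operator of $\chi$. The map $\mathsf C_0$ uses one of each. For $j\ge1$, the map $\mathsf C_j$ uses $N_j=\lceil2\sqrt{2^j/\omega_{j-1}}\rceil$ of each.*

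From now on, let $\bar m=\max(1,\sqrt{n/\kappa})$, so that $n/\bar m=\min(n,\sqrt{\kappa n})$.

**Corollary 1 (Sample and Computational Complexities).** *Let $0<\epsilon\le L\Delta$. Algorithm 1 achieves $\mathbb ER_\kappa(W^\tau)\le\epsilon$ with*

$$
O\Big(n+\min\big(n,\sqrt{\kappa n}\big)\frac{L\Delta}\epsilon\Big) \tag{8}
$$

*sample accesses, under either option. Under Option I, (8) also bounds the total number of coding and gradient calls. Under Option II, each access uses $O(\log T)$ calls. For $\kappa=1$, Option I can be run with no coding calls and*

$$
O\Big(n+n^{3/4}\frac{L\Delta}\epsilon\Big) \tag{9}
$$

*gradient calls. For SMF with linear-time proximal operators, the number of arithmetic operations is then $O(dk)$ times (9).*

One further pass of replays produces the certifying codes $Z^\tau$, if they are wanted. The next theorem applies even to algorithms that output only a dictionary.

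**Theorem 3 (Lower Bounds).** *There are absolute constants $c,C>0$ with the following property. Let $n,\kappa\ge1$ and $L\Delta/\epsilon\ge C\bar m$. Suppose that a randomized algorithm makes at most $\mathcal N$ calls and returns $W\in\mathcal C$ with $\mathbb ER_\kappa(W)\le\epsilon$, on every instance satisfying (A1)–(A3).*

*(a) If it may use coding and gradient calls, then $\mathcal N\ge c\min(n,\sqrt{\kappa n})\,L\Delta/\epsilon$.*

*(b) If $\kappa=1$ and it uses only gradient calls, then $\mathcal N\ge c\,n^{3/4}L\Delta/\epsilon$.*

In this range the additive $n$ in (8) and (9) is dominated, so the bounds match. Taking $\kappa=n$ and using $R_n\le R_\infty$ gives the lower bound in the third row of the table. That bound is attained by alternating exact coding with a full proximal gradient step, whenever optimal codes exist. This follows from (S-1) with $E_t=0$.

**Corollary 2 (Streaming Data).** *Consider (2) on bounded domains, with averages over $i$ replaced by expectations over a distribution of bounded support. Suppose that $\|\nabla_Wq\|\le\sigma$ and $0<\epsilon\le\min(\sigma^2,L\Delta)$. Then $\mathbb ER_1(W^\tau)\le\epsilon$ is achieved in one pass over*

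$$
O\big(\sigma^2/\epsilon+\sigma L\Delta/\epsilon^{3/2}\big)
$$

*independent samples, using $O(dk\log(2L\Delta/\epsilon))$ memory.*

This is the rate known to be optimal for mean-square smooth stochastic gradients [23].

*Remark 3 (The strongly convex case).* Suppose that each $\ell_i(W,\cdot)$ is $\mu$-strongly convex with $\mu\le L$, and replace (4) by exact minimizers for $t\ge1$. Let $D_t=\frac1n\sum_i\|z_i^t-z_i^{t-1}\|^2$. The $t$-th decrease in Lemma 1 is at least $\mu D_t/2$, and $A_t\le\sum_{p(t)<s\le t}D_s$. Hence Lemma 1 holds with $\lambda=\mu/4$. The same proof then gives $\mathbb ER_\infty\le\epsilon$ after $O(n+\sqrt{nL/\mu}\,L\Delta/\epsilon)$ calls. Applying a smooth finite-sum bound to the $O(L^2/\mu)$-smooth eliminated losses gives the larger factor $\sqrt n\,L/\mu$.

### 4.2 Proof Sketches

**Proof Sketch of Lemma 1.** A step of level $j$ replaces a path made of steps of levels $j-1,\dots,0$. By Cauchy–Schwarz, moving directly to the end of that path has no larger action than following it. The weights $c_j$ decrease with $j$, so a fixed part of the action of each replaced step is charged to the objective decrease.

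**Proof Sketch of Lemma 2 and Theorem 1.** Noise introduced at level $j$ has variance proportional to $2^j/b_j$ and persists for $2^j$ iterations. Batches proportional to $4^j$ therefore bound the total error by the movement $P$. Lemma 1 and the descent inequality in turn bound $P$ by $\Delta$ and the total error.

**Proof Sketch of Theorem 2.** After $N$ accelerated steps from $a$, the error relative to any point $u$ is $O(L\|u-a\|^2/N^2)$. This has exactly the form allowed in (7).

**Proof Sketch of Theorem 3.** The instance has $\Theta(L\Delta/(\bar m\epsilon))$ stages. In each stage, every sample hides one dictionary coordinate behind a convex chain of length $N$. The next stage becomes visible only after a constant fraction of these coordinates is found. For $\kappa=1$, smoothness permits $N=\lfloor n^{1/4}\rfloor$.

**Proof of Corollary 1.** Take $T=2\lceil260L\Delta/\epsilon\rceil$ and $J=\lfloor\log_2\bar m\rfloor$. Theorem 1 gives the required accuracy.

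The refreshes access at most $n+2nT/\bar m$ samples. Mini-batches occur only if $J\ge1$, in which case $\kappa m\le n/\bar m$. At most $T/2^j$ times have level $j$, and

$$
\sum_{j<J}\frac T{2^j}\,b_j\,(J-j)\le3\kappa mT\sum_{r\ge1}\frac{r(r+1)^2}{2^r}=O(\kappa mT).
$$

This bounds the mini-batch accesses under either option, and their coding calls under Option I. Each access needs at most two further gradient calls. This proves (8).

For (9), use the maps of Theorem 2. A replay under Option I uses each level at most once, so it costs at most

$$
1+\sum_{j=1}^JN_j\le1+\sum_{j=1}^J\big(1+2(J-j+2)2^{j/2}\big)=O(\sqrt m)=O(n^{1/4})
$$

gradient calls. The $n$ accesses at $t=0$ need no replay, and there are $O(\sqrt nT)$ other accesses. A gradient of (2) costs $O(dk)$ operations. ∎

**Proof of Corollary 2.** Use Option II with exact maps and $\kappa=1$. Given the dictionaries, (4) defines $z^t$ as a continuous function of the sample $y$, so it can be evaluated on a fresh sample. The proofs of Lemmas 1 and 2 and Theorem 1 hold with expectations over $y$ in place of averages over $i$.

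At each refresh, average over $B=\lceil528\sigma^2/\epsilon\rceil$ fresh samples, so that $\sigma_0^2=\sigma^2/B$. Take $T=2\lceil520L\Delta/\epsilon\rceil$ and $J=\lfloor\log_2\sqrt B\rfloor$. Theorem 1 gives accuracy $\epsilon$, and the preceding count gives $O(B+\sqrt B\,T)$ samples. Remark 2 gives the memory bound. ∎

---

# Supplemental Material

## S-1 Proof of Theorem 1

Step 5 gives $\eta^{-1}(W^t-W^{t+1})-V_t\in\partial\psi(W^{t+1})$. Hence

$$
\psi(W^{t+1})-\psi(W^t)\le-2LX_t-\langle V_t,W^{t+1}-W^t\rangle.
$$

Adding the smoothness inequality for $\frac1n\sum_iq_i(\cdot,z_i^t)$ yields

$$
F(W^{t+1},Z^t)-F(W^t,Z^t)\le-\tfrac{3L}2X_t-\langle E_t,W^{t+1}-W^t\rangle\le-LX_t+\frac{\|E_t\|^2}{2L}. \tag{S-1}
$$

Sum (S-1) over $0\le t<T$ and combine it with Lemma 1. The objective values telescope to $F(W^0,Z^0)-F(W^T,Z^{T-1})\le\Delta$, so

$$
P\le\Delta+\frac1{2L}\sum_{t=0}^{T-1}\|E_t\|^2.
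$$

The expectation of $P$ is finite: a finite-sum run has finitely many outcomes, and in the streaming case the domains are bounded. Lemma 2 therefore gives

$$
\mathbb EP\le2\Delta+T\sigma_0^2/L. \tag{S-2}
$$

Since the proximal operator is nonexpansive, $\|\Gamma(W^t,Z^t)\|\le2L\sqrt{X_t}+\|E_t\|$. An odd time has level zero. For such $t$, (6) and $\kappa\lambda=L$ imply

$$
R_\kappa(W^t,Z^t)\le8L^2X_t+2\|E_t\|^2+64L\lambda A_t.
$$

Because $\omega_0=1$, the sum over odd $t$ is at most $128LP+2\sum_t\|E_t\|^2$. By Lemma 2 and (S-2), its expectation is at most

$$
130L\,\mathbb EP+2T\sigma_0^2\le260L\Delta+132T\sigma_0^2.
$$

Divide by $T/2$. ∎

## S-2 Proof of Theorem 2

Here $\lambda=L$. Fix $i$ and $W$, and write $q=q_i(W,\cdot)$.

At level zero, take $z=\operatorname{prox}_{\chi/(5L)}\big(a-\nabla q(a)/(5L)\big)$. The argument for (S-1), with no gradient error, gives

$$
\ell_i(W,z)\le\ell_i(W,a)-\tfrac92L\|z-a\|^2.
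$$

Moreover, $5L(a-z)+\nabla q(z)-\nabla q(a)$ belongs to $\partial_z\ell_i(W,z)$ and has norm at most $6L\|z-a\|$. Since $c_0\le4L$, this proves (6).

At level $j\ge1$, run $N_j$ steps of the method in Lemma S-2 from $a$, with $\chi'=\chi+2^{-j}c_j\|\cdot-a\|^2$. By completing the square, a proximal step for $\chi'$ is a proximal step for $\chi$. Since $2L/N_j^2\le2^{-j}L\omega_{j-1}/2$, the lemma gives (7). Both constructions are deterministic. ∎

## S-3 Proof of Theorem 3

**The instance.** Take $N=1$ in part (a) and $N=\lfloor n^{1/4}\rfloor$ in part (b). In both cases $N^2\le\kappa\bar m$. Set

$$
\bar\epsilon=2^{36}\epsilon,\quad \Lambda=\frac{73\bar m\bar\epsilon}L,\quad S=\Big\lfloor\frac\Delta\Lambda\Big\rfloor,\quad \alpha=\frac\Lambda{\sqrt{n\bar\epsilon}},\quad \beta=\Lambda\sqrt{\frac\kappa{N\bar\epsilon}},\quad \theta=\frac1{16N}.
$$

With $C=73\cdot2^{36}$, we have $S\ge1$ and hence $S\ge\Delta/(2\Lambda)$.

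Let $\Sigma=\{u\in\mathbb R_+^D:\|u\|_1\le1\}$, where $D$ will be chosen large. Its diameter is at most $\sqrt2$. A dictionary has columns $w_{s,i}\in\alpha\Sigma$, for $s\in[S]$ and $i\in[n]$. A code has blocks $z_{s,l}\in\beta\Sigma$, for $s\in[S]$ and $l\in[N]$. Let $\psi$ and $\chi$ be the indicators of these product sets, and let $W^0=0$ and $z^0=0$. We call $s$ the *stage*.

Draw hidden indices $u_{s,i}$ and $v_{s,i,l}$ independently and uniformly from $[D]$. Denote coordinates by square brackets. When discussing sample $i$, write

$$
x_{s,i}=\frac{w_{s,i}[u_{s,i}]}\alpha,\qquad \zeta_{s,l}=\frac{z_{s,l}[v_{s,i,l}]}\beta,\qquad \bar x_s=\frac1n\sum_{i'=1}^nx_{s,i'},\qquad \bar\zeta_s=\frac1N\sum_{l=1}^N\zeta_{s,l}.
$$

On the domain, these numbers lie in $[0,1]$. Put $\bar x_0=1$.

Define the gate $\gamma(x)$ to be $0$ for $x\le\frac12$, then $32(x-\frac12)^2$ on $[\frac12,\frac58]$, then $1-32(\frac34-x)^2$ on $[\frac58,\frac34]$, and $1$ for $x\ge\frac34$. It is continuously differentiable, with $0\le\gamma'\le8$ and $|\gamma''|\le64$ almost everywhere. Finally, let $q_i=\Lambda\sum_{s=1}^SQ_{s,i}$, where

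$$
Q_{s,i}=-\gamma(\bar x_{s-1})\zeta_{s,1}+N\sum_{l=2}^N(\zeta_{s,l-1}-\zeta_{s,l}-\theta)_+^2+\frac1{64}(1-x_{s,i})\big(\bar\zeta_s-\tfrac12\big)_+^2. \tag{S-3}
$$

**Step 1: the assumptions hold.** Each $q_i$ is convex in $z$, because $x_{s,i}\le1$. Also $F(W^0,Z^0)=0$ and $F\ge-\Lambda S\ge-\Delta$.

For smoothness, the choice of parameters gives

$$
M:=\max\Big\{\frac\Lambda{n\alpha^2},\frac{\Lambda N}{\beta^2},\frac\Lambda{\alpha\beta\sqrt N}\Big\}=\frac{\bar\epsilon}\Lambda\max\Big\{1,\frac{N^2}\kappa,\sqrt{\frac n\kappa}\Big\}\le\frac L{73}. \tag{S-4}
$$

Fix a direction in $(W,z)$. Let $U_s$ and $Y_s$ be the norms of its stage-$s$ dictionary and code parts, with $U_0=0$. Denoting derivatives in this direction by dots, we have

$$
|\dot x_{s,i}|\le\frac{U_s}\alpha,\qquad |\dot{\bar x}_s|\le\frac{U_s}{\alpha\sqrt n},\qquad \sum_l\dot\zeta_{s,l}^2\le\frac{Y_s^2}{\beta^2},\qquad |\dot{\bar\zeta}_s|\le\frac{Y_s}{\beta\sqrt N}.
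$$

Thus, on the domain and away from finitely many hyperplanes,

$$
|\ddot Q_{s,i}|\le\frac{64U_{s-1}^2}{n\alpha^2}+\frac{16U_{s-1}Y_s}{\alpha\beta\sqrt n}+\frac{8NY_s^2}{\beta^2}+\frac1{32}\Big(\frac{U_sY_s}{\alpha\beta\sqrt N}+\frac{Y_s^2}{N\beta^2}\Big).
$$

The second term is at most $8U_{s-1}^2/(n\alpha^2)+8Y_s^2/\beta^2$. It follows that

$$
\Lambda|\ddot Q_{s,i}|\le M\,(72U_{s-1}^2+U_s^2+17Y_s^2).
$$

Summing over $s$ bounds the norm of the Hessian of $q_i$ by $73M\le L$. The function $q_i$ is continuously differentiable and piecewise polynomial, and the domain is convex with nonempty interior. Hence $\nabla q_i$ is $L$-Lipschitz there.

**Step 2: if $\bar x_s<3/4$ for some $s$, then $R_\kappa(W)\ge4\epsilon$.** Take the smallest such $s$, so that $\gamma(\bar x_{s-1})=1$. Fix any feasible codes $Z$.

By Markov's inequality, the set $I=\{i:x_{s,i}<7/8\}$ has at least $n/7$ elements. Call sample $i$ *accurate* if

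$$
\operatorname{dist}(0,\partial_z\ell_i(W,z_i))\le\frac\Lambda{256\beta\sqrt{2N}}.
$$

If at least $n/14$ samples are not accurate, then

$$
R_\kappa(W,Z)\ge\frac{\kappa\Lambda^2}{2^{21}N\beta^2}=2^{-21}\bar\epsilon\ge4\epsilon.
$$

Otherwise, $I$ contains at least $n/14$ accurate samples. Fix one of them, $i$.

Obtain $z'$ from $z_i$ by replacing each block $z_{s,l}$ with $\beta$ times the coordinate vector indexed by $v_{s,i,l}$. Only $Q_{s,i}$ changes. We have $\|z'-z_i\|\le\beta\sqrt{2N}$ and $Q_{s,i}(W,z')\le-1+1/256$. Convexity and accuracy give $Q_{s,i}(W,z_i)\le Q_{s,i}(W,z')+1/256$. Therefore, at $z_i$,

$$
(1-\zeta_{s,1})+N\sum_{l=2}^N(\zeta_{s,l-1}-\zeta_{s,l}-\theta)_+^2\le\frac1{128}.
$$

Cauchy–Schwarz gives $\sum_l(\zeta_{s,l-1}-\zeta_{s,l}-\theta)_+\le1/8$. Hence every $l$ satisfies

$$
\zeta_{s,l}\ge1-\tfrac1{128}-\tfrac18-N\theta>\tfrac34.
$$

Let $e$ be the coordinate vector indexed by $u_{s,i}$. The objective depends on $w_{s,i}$ only through $x_{s,i}$. This variable appears in the last term of $Q_{s,i}$, and in the gate terms of stage $s+1$, which are nonincreasing in it. So column $(s,i)$ of $G(W,Z)$ equals $-ge$, where

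$$
g\ge\frac\Lambda{n\alpha}\cdot\frac1{64}\cdot\frac1{16}=\frac\Lambda{2^{10}n\alpha}.
$$

Write $w=w_{s,i}$, $w^+=\Pi_{\alpha\Sigma}(w+\eta ge)$ and $\delta=\|w^+-w\|$. The projection inequality, tested at $\alpha e$, gives

$$
\eta g\,(\alpha/8-\delta)\le\eta g\,(\alpha-\langle w^+,e\rangle)\le\langle w^+-w,\alpha e-w^+\rangle\le\sqrt2\,\alpha\delta.
$$

If $\delta\le\alpha/16$, this implies $\delta/\eta\ge g/32$. If $\delta>\alpha/16$, then $\delta/\eta\ge L\alpha/8\ge\Lambda/(8n\alpha)$ by (S-4). In both cases, column $(s,i)$ of $\Gamma(W,Z)$ has norm at least $\Lambda/(2^{15}n\alpha)$. Summing over the accurate samples in $I$ gives

$$
\|\Gamma(W,Z)\|^2\ge\frac{\Lambda^2}{2^{34}n\alpha^2}=4\epsilon.
$$

Since $Z$ was arbitrary, the claim follows.

**Step 3: what a call reveals.** Put $n'=\lceil n/4\rceil$ and $N'=\lceil N/4\rceil$. Alongside the algorithm, we keep a current stage $s$, initially $1$, and disclose hidden indices as follows. At the $p$-th call to sample $i$ during stage $s$:

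- if $p<N'$, disclose $v_{s,i,p}$;
- if $p=N'$, disclose $u_{s,i}$ and every $v_{s,i,l}$, and declare $i$ *finished*.

After the call that finishes the $n'$-th sample, disclose the rest of stage $s$ and advance to stage $s+1$. Completing a stage takes at least $n'N'$ calls.

The *test point* of a gradient call is its argument $(W,z)$. That of a coding call is $(W,\Pi_{\mathcal Z}(a))$, and that of the output is $(W,0)$. A test point is *lucky* if some previously undisclosed index, from any stage $s'$ and sample $i'$, satisfies

$$
w_{s',i'}[u_{s',i'}]\ge\theta\alpha\qquad\text{or}\qquad z_{s',l}[v_{s',i',l}]\ge\theta\beta.
$$

At a test point that is not lucky,

$$
\bar x_{s'}\le\frac{n'-1}n+\theta<\frac12\qquad\text{for all }s'\ge s. \tag{S-5}
$$

We claim that the answer to such a call is given by a formula involving only the indices disclosed up to and including that call.

First consider a gradient call to sample $i$.

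- For $s'<s$, all indices in $Q_{s',i}$ are disclosed.
- For $s'>s$, every $\zeta_{s',l}$ lies in $[0,\theta)$. Together with (S-5), this shows that $Q_{s',i}$ vanishes in a neighborhood of the test point.
- For $s'=s$ and $p\ge N'$, all indices in $Q_{s,i}$ are disclosed.
- For $s'=s$ and $p<N'$, we have $\zeta_{s,l}<\theta$ for $l\ge p$, and $\bar\zeta_s\le(p-1)/N+\theta<1/2$. The chain terms with $l>p$ and the last term of (S-3) vanish near the test point. The remaining terms involve only disclosed indices.

Now consider a coding call. This occurs only in part (a), where $N=N'=1$. The minimization separates over stages, and the problems for stages $s'\le s$ involve only disclosed indices. For $s'>s$, the gate is zero, so $Q_{s',i}(W,\cdot)$ is nonnegative. It vanishes at the corresponding block of $\Pi_{\mathcal Z}(a)$, which is also the feasible block nearest to the anchor. That block is therefore the answer. This proves the claim.

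**Step 4: conclusion.** Suppose that $\mathcal N<Sn'N'$. Define a simulated run in which every call, lucky or not, is answered by the formulas of Step 3. If the answers fit no instance, let the algorithm continue in any fixed way within its budget.

In the simulated run, the next test point is determined by the algorithm's randomness and the past disclosures. Conditionally on these, the undisclosed indices remain independent and uniform. A vector in $\Sigma$ has at most $1/\theta$ coordinates that are at least $\theta$. The probability that any test point is lucky is thus at most

$$
\frac{(\mathcal N+1)\,Sn(N+1)}{\theta D}.
$$

Choose $D$ so that this is at most $1/2$.

If no simulated test point is lucky, the real and simulated runs coincide, by induction over the calls. Since $\mathcal N<Sn'N'$, some stage is still incomplete at the end. The output then satisfies (S-5), and Step 2 gives $R_\kappa(W)\ge4\epsilon$.

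Averaging over the hidden indices, some fixed instance has $\mathbb ER_\kappa(W)\ge2\epsilon$. This is a contradiction. Hence

$$
\mathcal N\ge Sn'N'\ge\frac{nN\Delta}{32\Lambda}=\Omega\Big(\frac{nN}{\bar m}\cdot\frac{L\Delta}\epsilon\Big).
$$

The two choices of $N$ give (a) and (b). ∎

## S-4 Proof of Lemma 1

Let $t$ have level $j\ge1$. For $0\le l<j$, the time $t-2^l$ has level $l$ and parent $t-2^{l+1}$. Therefore

$$
z_i^{t-1}-z_i^{p(t)}=\sum_{l<j}\Big(z_i^{t-2^l}-z_i^{p(t-2^l)}\Big).
$$

Apply Cauchy–Schwarz with the weights $2^l$, whose sum is less than $2^j$, and average over $i$:

$$
\frac{2^{-j}}n\sum_i\big\|z_i^{t-1}-z_i^{p(t)}\big\|^2\le\sum_{l<j}A_{t-2^l}.
$$

For $l<j$, we also have $c_l-c_j=\lambda(\omega_l+\dots+\omega_{j-1})\ge\frac\lambda2(\omega_l+\omega_{j-1})$, that is,

$$
c_j+\tfrac\lambda2\omega_{j-1}\le c_l-\tfrac\lambda2\omega_l.
$$

Now use (7) with $W=W^t$, $a=z_i^{p(t)}$ and $u=z_i^{t-1}$, and average over $i$. This gives

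$$
c_{j(t)}A_t-\sum_{l<j(t)}\big(c_l-\tfrac\lambda2\omega_l\big)A_{t-2^l}\le F(W^t,Z^{t-1})-F(W^t,Z^t). \tag{S-6}
$$

By (6), the same inequality holds at level zero, with an empty sum.

Sum (S-6) over $1\le t<T$. Each $A_s$ appears once with coefficient $c_{j(s)}$. It appears with a negative sign at most once, namely for $t=s+2^{j(s)}$. Its total coefficient is thus either $\lambda\omega_{j(s)}/2$ or $c_{j(s)}\ge\lambda\omega_{j(s)}$. ∎

## S-5 Proof of Lemma 2

Let $t\ge1$ have level $j<J$. The dictionaries $W^0,\dots,W^t$ are determined before $\mathcal B_t$ is drawn. Because the coding maps are deterministic, so are all the codes $Z^0,\dots,Z^t$, whether or not they have been computed. Hence $E_t=E_{p(t)}+\xi_t$, where $\xi_t$ has conditional mean zero, and

$$
\mathbb E\|E_t\|^2=\mathbb E\|E_{p(t)}\|^2+\mathbb E\|\xi_t\|^2. \tag{S-7}
$$

Independence within the batch, (A2) and Cauchy–Schwarz give

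$$
\mathbb E\|\xi_t\|^2\le\frac{L^2}{b_j}\,\mathbb E\Big[\|W^t-W^{p(t)}\|^2+2^jA_t\Big]\le\frac{L^22^j}{b_j}\,\mathbb E\Big[\sum_{s=p(t)}^{t-1}X_s+A_t\Big].
$$

Unroll (S-7) back to the latest refresh. Below level $J$, taking a parent clears the lowest nonzero binary digit. So $\xi_t$ contributes to $E_{t'}$ only when $t\le t'<t+2^j$, which is at most $2^j$ times.

By (3), $L^24^j/b_j\le L\lambda\omega_j/2$. The intervals $[p(t),t)$ of any one level are disjoint. Consequently,

$$
\sum_{t=0}^{T-1}\mathbb E\|E_t\|^2\le T\sigma_0^2+\frac{L\lambda}2\sum_{j<J}\omega_j\,\mathbb E\Big[\sum_{s=0}^{T-1}X_s+\sum_{t:\,j(t)=j}A_t\Big].
$$

Since $\sum_{j<J}\omega_j\le2$ and $\lambda\le L$, the right side is at most $T\sigma_0^2+L\,\mathbb EP$. ∎

## S-6 Technical Lemmas

**Lemma S-1 (Truncation).** *Let $\ell$ be proper, closed and convex, with a minimizer $z^*$ satisfying $\|z^*\|\le\rho$, where $\rho>0$. Let $\mathcal K=\{(h,r):\|h\|\le2\rho,\ \|r\|\le2\rho\}$. For every $z\in\mathcal K$,*

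$$
\operatorname{dist}(0,\partial\ell(z))\le5\operatorname{dist}\big(0,\partial(\ell+\delta_{\mathcal K})(z)\big).
$$

*Proof.* The point $z^*$ is interior to $\mathcal K$, so the subdifferential sum rule applies. Write any $e\in\partial(\ell+\delta_{\mathcal K})(z)$ as $g+v$, with $g\in\partial\ell(z)$ and $v$ normal to $\mathcal K$ at $z$.

Convexity gives $\langle g,z-z^*\rangle\ge0$. The ball of radius $\rho$ about $z^*$ lies in $\mathcal K$, so $\langle v,z-z^*\rangle\ge\rho\|v\|$. Therefore

$$
\rho\|v\|\le\langle e,z-z^*\rangle\le(2\sqrt2+1)\rho\|e\|,
$$

and $\|g\|\le\|e\|+\|v\|\le5\|e\|$. ∎

Truncation leaves $\inf F$ unchanged. For the $\ell_1$ norm, the squared norm and the nonnegativity constraint, the truncated proximal operator is the original one followed by radial projection.

The next method is standard [24]. We include its proof because we need the bound for every comparison point $u$.

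**Lemma S-2 (Accelerated proximal gradient).** *Let $\Phi=q+\chi'$, where $\chi'$ is proper, closed and convex, and $q$ is convex with $L$-Lipschitz gradient on $\operatorname{dom}\chi'$. Start from $z_0=v_0=a\in\operatorname{dom}\chi'$ and $\vartheta_0=1$, and iterate*

$$
\begin{aligned}
x_l&=(1-\vartheta_l)z_l+\vartheta_lv_l,\\
v_{l+1}&=\arg\min_v\ \langle\nabla q(x_l),v\rangle+\chi'(v)+\tfrac{\vartheta_lL}2\|v-v_l\|^2,\\
z_{l+1}&=(1-\vartheta_l)z_l+\vartheta_lv_{l+1},
\end{aligned}
$$

*where $\vartheta_{l+1}\in(0,1)$ solves $\vartheta_{l+1}^2=(1-\vartheta_{l+1})\vartheta_l^2$. Then, for all $N\ge1$ and $u\in\operatorname{dom}\chi'$,*

$$
\Phi(z_N)\le\Phi(u)+\frac{2L}{N^2}\|u-a\|^2.
$$

*Proof.* All iterates lie in $\operatorname{dom}\chi'$. The function $\Phi_l(z)=q(x_l)+\langle\nabla q(x_l),z-x_l\rangle+\chi'(z)$ is convex and bounded above by $\Phi$. We use, in turn, the smoothness of $q$, the convexity of $\Phi_l$, and the strong convexity of the problem defining $v_{l+1}$:

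$$
\begin{aligned}
\Phi(z_{l+1})&\le\Phi_l(z_{l+1})+\tfrac{\vartheta_l^2L}2\|v_{l+1}-v_l\|^2\\
&\le(1-\vartheta_l)\Phi(z_l)+\vartheta_l\Big[\Phi_l(v_{l+1})+\tfrac{\vartheta_lL}2\|v_{l+1}-v_l\|^2\Big]\\
&\le(1-\vartheta_l)\Phi(z_l)+\vartheta_l\Phi(u)+\tfrac{\vartheta_l^2L}2\big(\|u-v_l\|^2-\|u-v_{l+1}\|^2\big).
\end{aligned}
$$

Subtract $\Phi(u)$, divide by $\vartheta_l^2$ and sum over $l<N$. The recursion for $\vartheta_l$ makes the sum telescope, which gives $\Phi(z_N)-\Phi(u)\le\frac12\vartheta_{N-1}^2L\|u-a\|^2$. Finally, $1/\vartheta_{l+1}\ge1/\vartheta_l+1/2$, so $\vartheta_{N-1}\le2/N$. ∎
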